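# Sharp Convergence Rates and Optimal Costs for Minibatched Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatching lowers the cost of a Gibbs update on a large factor graph, at some loss in convergence rate. Zhang and De Sa proved that Poisson-minibatching Gibbs keeps a fraction $\exp(-4L^2/\lambda)$ of the spectral gap of plain Gibbs sampling, where $L$ is the local maximum energy and $\lambda\ge 2L$ sets the minibatch size. A constant fraction therefore costs $O(DL^2)$ factor evaluations per iteration when variables take $D$ values. In this paper, we find the exact worst-case fraction for every $\lambda$ and $L$. We then give a new reversible sampler that keeps any fixed fraction $r$ of the gap using

$$(1+o(1))\,\frac{DL^2}{2\log^2 D}\,\log\frac1{1-r}$$

evaluations as $D$ and $L/\log D$ grow. We prove that this is optimal among stateless samplers, including the leading constant. For continuous variables, we reach the optimal cost $O(L^2)$ whenever the factors are Hölder continuous with exponent above $1/2$, and show that this cost is unattainable below $1/2$.

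## 1 Introduction

A Gibbs update evaluates every factor adjacent to a variable at every value of that variable. On graphs of high degree this is expensive, and minibatched samplers use a random subset of the factors instead [1, 2]. Such a sampler should preserve the target distribution, and its spectral gap $\bar\gamma$ should be comparable to the gap $\gamma$ of plain Gibbs sampling. The main theorem of Zhang and De Sa [1, Theorem 1] establishes both properties for *Poisson-Gibbs*: the chain is reversible, and

$$\bar\gamma\ge\exp(-4L^2/\lambda)\,\gamma\qquad\text{if }\lambda\ge2L.\tag{1}$$

Later work has concentrated on Metropolis-Hastings (M-H). Zhang, Cooper and De Sa [3] showed, up to an unspecified constant, that an exact stateless accept/reject step needs a minibatch quadratic in the energy bound. Yuan and Wang [4] obtained the ratio $e^{-1/e}\exp(-L^2/(2\lambda))$ for the M-H version of Poisson-minibatching. For choosing among $D$ values, the bandit methods of Chen and Ghahramani [5] are approximate, while the fast exponential Bernoulli race of Dughmi et al. [6] is exact but has a larger cost bound than Poisson-Gibbs.

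In this paper, we improve (1) in two ways. First, we replace its right-hand side with the best possible constant and remove the restriction on $\lambda$. Second, we determine the least cost at which any stateless sampler can give a guarantee of this kind. The optimal algorithm discards most values with short sequential tests before it draws a Poisson minibatch. These tests make mistakes with constant probability, but the mistakes can be corrected for exactly.

Our analysis also applies to continuous variables. There, splitting each factor across dyadic scales improves on the Chebyshev method PGDA of [1] in both cost and assumptions. Table 1 compares the costs. Our contributions are the following:

- We compute the worst-case value of $\bar\gamma/\gamma$ for Poisson-Gibbs, for all $\lambda,L>0$ (Theorem 1).
- We introduce *Screened Poisson-Gibbs*, which saves a factor of order $\log^2D$ (Theorem 2).
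- We prove a lower bound with the same leading constant, and find the optimal order of cost for every $D$ once $L$ exceeds a constant (Theorem 3).
- We introduce *Multilevel Poisson-Gibbs*, which has optimal cost on an interval and needs neither analytic factors nor an M-H correction (Theorems 4 and 5).

| State Space | Algorithm | Computational Cost/Iter |
|---|---|---|
| Discrete | Gibbs sampling | $O(D\Delta)$ |
| | Fast exponential Bernoulli race [6] | $O(D^2L^4\log(DL))$ |
| | Poisson-Gibbs [1] | $O(DL^2)$ |
| | **Screened Poisson-Gibbs** | $O(DL^2/\log^2D)$, optimal |
| Continuous | PGDA, analytic factors [1] | $O(L^2\log L)$ |
| | **Multilevel Poisson-Gibbs**, Hölder exponent $>1/2$ | $O(L^2)$, optimal |

*Table 1: Cost of keeping a fixed fraction of the spectral gap, for large $L$. The discrete rows assume $L\ge\log D$. Section 1.1 defines the parameters.*

### 1.1 Preliminaries and Definitions

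A factor graph has $n$ variables with values in a set $\mathcal X$, which is either finite of size $D\ge2$ or the interval $[0,1)$. Its distribution is $\pi(x)\propto\exp(\sum_\phi\phi(x))$. Each factor comes with a known bound $M_\phi>0$ such that $0\le\phi\le M_\phi$. Let $A[i]$ be the set of factors adjacent to variable $i$. The maximum degree and the local maximum energy are

$$\Delta=\max_i|A[i]|,\qquad L=\max_i\sum_{\phi\in A[i]}M_\phi .$$

By attaching an identically zero factor to a variable when necessary, we assume that each of these sums equals $L$.

When $i$ and the other coordinates of $x$ are fixed, we write $\phi(v)$ for the value of $\phi$ at $x(i)=v$. The conditional distribution of the variable is then

$$\mu(v)\propto e^{U_v},\qquad U_v=\sum_{\phi\in A[i]}\phi(v).$$

Plain Gibbs sampling picks $i$ uniformly and draws $x(i)$ from $\mu$. Our algorithms also pick $i$ uniformly, so we describe only the update of $x(i)$. A *probe* of $v$ draws $\phi\in A[i]$ with probability $M_\phi/L$ and returns $L\phi(v)/M_\phi$. The result lies in $[0,L]$ and has mean $U_v$.

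> **Algorithm 1: Poisson-Gibbs update [1]**
>
> 1. For $\phi\in A[i]$, draw independent $s_\phi\sim\operatorname{Poisson}\big(\lambda M_\phi/L+\phi(x(i))\big)$.
> 2. Draw the new value $v$ with weight $\prod_\phi\big(\lambda M_\phi/L+\phi(v)\big)^{s_\phi}$.

By Poisson thinning, step 1 takes $\lambda+L$ evaluations in expectation, and on average at most that many $s_\phi$ are nonzero [1, Statement 1 and its proof].

The spectral gap of a chain with stationary distribution $\pi$ is $\inf_f\mathcal E(f)/\operatorname{Var}_\pi f$. Here $\mathcal E(f)=\frac12\mathbf E[(f(X_1)-f(X_0))^2]$, with $X_0\sim\pi$, is the Dirichlet form.

Adapting the model of [3], we call a sampler *stateless* if it carries only $x$ from one iteration to the next. It knows the graph and the bounds $M_\phi$, and it may adaptively evaluate any factors at any states. It *has ratio $r$* on a class of factor graphs if, on each of them, it leaves $\pi$ invariant and satisfies $\bar\gamma\ge r\gamma$. Its *cost* is the supremum, over the class and the current state, of the expected number of factor evaluations in one iteration. Under the unit-cost conventions of [1], our upper bounds also hold for running time, up to constant factors. Logarithms are natural, and subscripts on $O$, $\Omega$ and $\Theta$ list the parameters on which the constants depend.

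## 2 The Exact Convergence Rate of Poisson-Gibbs

In this section, we find the best possible form of (1). Algorithm 1 observes the current value through the noisy counts $s$ and then resamples from the posterior. It is slow exactly when $s$ reveals much about the current value. Ordentlich and Polyanskiy [7] showed that the worst case of such a problem involves only two input values, and bounded it by a Hellinger distance. We combine their principle with a further reduction, which replaces any collection of factors by two.

For distributions $P,Q$ on a countable set and $\beta\in(0,1)$, let

$$J_\beta(P,Q)=\sum_s\frac{P(s)Q(s)}{\beta P(s)+(1-\beta)Q(s)},$$

with $0/0=0$. For $\theta\in[0,1]$, let

$$P_\theta=\operatorname{Poisson}(\theta(\lambda+L))\otimes\operatorname{Poisson}((1-\theta)\lambda),$$
$$Q_\theta=\operatorname{Poisson}(\theta\lambda)\otimes\operatorname{Poisson}((1-\theta)(\lambda+L)).$$

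Define $\kappa(\lambda,L)=\inf_{\theta,\beta}J_\beta(P_\theta,Q_\theta)$.

**Theorem 1.** *For every $\lambda>0$, Poisson-Gibbs is reversible with respect to $\pi$, and*

$$\bar\gamma\ \ge\ \kappa(\lambda,L)\,\gamma\ \ge\ \exp\Big(-\frac{L^2}{4\lambda+L}\Big)\gamma .$$

*For all $\lambda,L>0$ and $n\ge1$, the infimum of $\bar\gamma/\gamma$ over discrete factor graphs with $n$ variables and local maximum energy $L$ equals $\kappa(\lambda,L)$. If $L\to\infty$ and $L^2/(4\lambda)\to\sigma\in(0,\infty)$, then*

$$\kappa(\lambda,L)\to e^{-\sigma/2}\,\mathbf E\big[\operatorname{sech}(\sqrt\sigma\,G)\big],\qquad G\sim\mathcal N(0,1).$$

Every ratio guaranteed by (1) is thus already guaranteed with $\lambda$ sixteen times smaller. At the choice $\lambda=L^2$ used in the Potts experiments of [1], the guarantee rises from $e^{-4}\approx0.018$ to more than $e^{-1/4}\approx0.779$. The limit in the theorem is $1-\sigma+O(\sigma^2)$, so the coefficient of $\lambda$ in the explicit bound cannot be increased. All proofs are in the supplementary material.

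## 3 Screened Poisson-Gibbs on Discrete State Spaces

In this section, we lower the cost by changing the algorithm. Poisson-Gibbs measures all $D$ energies to constant accuracy. However, a value has substantial probability only if its energy exceeds that of most other values by about $\log D$. A sequential test [10] can rule out such an excess with $O(L^2/\log^2D)$ probes, much as in sequential sparse recovery [11].

The difficulty is to keep $\pi$ invariant. A standard remedy is to put the current value into a random pool of candidates and divide each weight by the candidate's selection probability, as in [12]. Here that probability depends on the unknown factors, and estimating it for every value would cost more than the screening itself.

We resolve this with exchangeability. Imagine running $R$ tests on every value and selecting a value when its first test passes. Conditionally on the total number of passes, the selection probability is exactly the fraction of tests that passed. This fraction is needed only for the selected values, so the remaining tests are almost never run.

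Fix a target ratio $r\in(0,1)$. Let $\ell=\lceil\log D\rceil$, and set

$$t=\log D-12\log\ell,\qquad \rho=r+\frac6\ell,\qquad b=\frac{L^2}{4t}\log\frac1{1-\rho},$$
$$k=\lceil L^2\rceil,\qquad R=\ell^3,\qquad\eta=\ell^{-4},\qquad\lambda=\ell L^2 .$$

Given a threshold $\tau$, a *test* of $v$ takes fresh probes $Y_1,Y_2,\dots$ of $v$. It stops and *fails* as soon as $\sum_{j\le m}(\tau+t/2-Y_j)\ge b$. It *passes* if it has not failed after $k$ probes.

> **Algorithm 2: Screened Poisson-Gibbs update**
>
> 1. Draw $\ell^6$ pilot values uniformly with replacement, and average $k$ probes of each. Set $\tau=\min(L,\ \log\ell+\text{largest average})$.
> 2. For every $v$, run one test and flip a coin with heads probability $\eta$. Let $W$ consist of $x(i)$ and all $v$ whose test passed or whose coin shows heads.
> 3. For every $v\in W$, run $R-1$ more tests. Let $c_v$ be the fraction of its $R$ tests that passed, and set $q_v=\eta+(1-\eta)c_v$.
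> 4. Draw $s$ as in Algorithm 1. Draw the new value $v\in W$ with weight $q_v^{-1}\prod_\phi(\lambda M_\phi/L+\phi(v))^{s_\phi}$.

**Theorem 2.** *For each $r\in(0,1)$ there is a $D_0(r)$ such that the following holds when $D\ge D_0(r)$ and $L\ge\log D$. Screened Poisson-Gibbs is reversible with respect to $\pi$, satisfies $\bar\gamma\ge r\gamma$, and has cost at most*

$$\left(1+O_r\Big(\frac{\log\log D}{\log D}+\frac{\log D}{L}\Big)\right)\frac{DL^2}{2\log^2D}\,\log\frac1{1-r}.$$

For comparison, obtaining ratio $r$ from (1) leads to a cost bound of about $4DL^2/\log(1/r)$. Besides saving the factor $\log^2D$, Theorem 2 has a leading coefficient that grows logarithmically in $1/(1-r)$ rather than linearly. The gain is asymptotic: we chose the parameters to keep the proof short, and the resulting $D_0(r)$ is very large.

**Optimality of the cost.** Let $C^*(r,D,L)$ be the infimum of the costs of stateless samplers that have ratio $r$ on all factor graphs with $D$ values and local maximum energy $L$. The degree is unrestricted, and the samplers need not be reversible.

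**Theorem 3.** *Fix $r\in(0,1)$. As $D\to\infty$ and $L/\log D\to\infty$,*

$$C^*(r,D,L)=(1+o(1))\,\frac{DL^2}{2\log^2D}\,\log\frac1{1-r}.$$

*Moreover, there is an $L_0(r)$ such that for all $D\ge2$ and $L\ge L_0(r)$,*

$$C^*(r,D,L)=\Theta_r\Big(\frac{D_*L^2}{\log^2D_*}\Big),\qquad D_*=\min(D,e^L).$$

The lower bound hides one value that holds almost all of the probability. A chain with ratio $r$ must find that value in one step with probability close to $r$, and a change-of-measure argument of the kind used for bandits [13] counts the evaluations this takes.

## 4 Multilevel Poisson-Gibbs on Continuous State Spaces

In this section, $\mathcal X$ is the interval $[0,1)$ or the grid $\{0,1/D,\dots,(D-1)/D\}$. We call a factor graph *$\alpha$-Hölder* if, in each variable and for all values of the others,

$$|\phi(u)-\phi(v)|\le M_\phi|u-v|^\alpha .$$

PGDA assumes that each factor is analytic and bounded by $M_\phi$ on a fixed Bernstein ellipse. By Cauchy's estimate, this implies our condition with $\alpha=1$ after the $M_\phi$ are multiplied by a constant.

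We borrow the decomposition behind Heinrich's multilevel method for parametric integration [14]. Coarse scales need large minibatches but have few cells, while fine scales have many cells but need small minibatches. Giving each scale its own Poisson variables turns this decomposition into an exact sampler.

Assume $L\ge1$ and let $h=\lceil\alpha^{-1}\log_2L\rceil$. Let $[v]_j$ be the smallest point of $\mathcal X$ in the half-open dyadic interval of length $2^{-j}$ that contains $v$. For $0\le j<h$, define

$$\phi_j(v)=\phi([v]_{j+1})-\phi([v]_j)+2^{-\alpha j}M_\phi,\qquad\lambda_j=2^{-(\alpha+1/2)j}\lambda .$$

> **Algorithm 3: Multilevel Poisson-Gibbs update**
>
> 1. For $\phi\in A[i]$ and $0\le j<h$, draw independent $s_{\phi,j}\sim\operatorname{Poisson}\big(\lambda_jM_\phi/L+\phi_j(x(i))\big)$.
> 2. Tabulate the step function $w(v)=\prod_{\phi,j}\big(\lambda_jM_\phi/L+\phi_j(v)\big)^{s_{\phi,j}}$.
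> 3. Draw $v$ with weight $w(v)$.
> 4. Draw a $\operatorname{Poisson}(2)$ number of factors independently, with probabilities $M_\phi/L$. For each, compute $Y=L(\phi(v)-\phi([v]_h))/M_\phi$.
> 5. With probability $\prod\frac{1+Y}2$, set $x(i)\leftarrow v$. Otherwise return to step 3.

**Theorem 4.** *Suppose the factor graph is $\alpha$-Hölder with $\alpha\in(1/2,1]$ and $L\ge1$, and let $c_\alpha=(1-2^{1/2-\alpha})^{-1}$. For every $\lambda>0$, Multilevel Poisson-Gibbs is reversible with respect to $\pi$, has cost $O(c_\alpha\lambda+L^2)$, and satisfies*

$$\bar\gamma\ge\exp(-c_\alpha L^2/\lambda)\,\gamma .$$

Taking $\lambda=c_\alpha L^2/\log(1/r)$ gives ratio $r$ at cost $O_{r,\alpha}(L^2)$. On a grid, this removes the factor $D$ entirely. The next theorem shows that neither the cost nor the threshold $1/2$ can be lowered.

**Theorem 5.** *Fix $r\in(0,1)$ and $\alpha\in(0,1]$. For all sufficiently large $L$, every stateless sampler with ratio $r$ on the $\alpha$-Hölder factor graphs on $[0,1)$ with local maximum energy $L$ has cost*

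$$\Omega_{r,\alpha}\big(L^2+(L/\log L)^{1/\alpha}\big).$$

## 5 Conclusion

We have determined the worst-case convergence rate of Poisson-Gibbs, and the cost of keeping a fixed fraction of the Gibbs spectral gap. Screening attains that cost on finite state spaces, with the asymptotically optimal constant, and a multilevel decomposition attains its order on an interval. Our results are theoretical, and the lower bounds concern stateless samplers on graphs of large degree. Practical tuning of the screen, the endpoint $\alpha=1/2$, and samplers that retain information between iterations are left for future work.

## References

[1] R. Zhang and C. De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *NeurIPS*, 2019. arXiv:1911.09771.

[2] C. De Sa, V. Chen and W. Wong. Minibatch Gibbs sampling on large graphical models. *ICML*, 2018.

[3] R. Zhang, A. F. Cooper and C. De Sa. Asymptotically optimal exact minibatch Metropolis-Hastings. *NeurIPS*, 2020.

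[4] W. Yuan and G. Wang. Markov chain Monte Carlo without evaluating the target: an auxiliary variable approach. arXiv:2406.05242.

[5] Y. Chen and Z. Ghahramani. Scalable discrete sampling as a multi-armed bandit problem. *ICML*, 2016.

[6] S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

[7] O. Ordentlich and Y. Polyanskiy. Strong data processing constant is achieved by binary inputs. arXiv:2010.01987.

[8] J. S. Liu, W. H. Wong and A. Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 1994.

[9] Q. Qin, N. Ju and G. Wang. Spectral gap bounds for reversible hybrid Gibbs chains. arXiv:2312.12782.

[10] A. Wald. *Sequential Analysis*. Wiley, 1947.

[11] M. Malloy and R. Nowak. Sequential testing for sparse recovery. *IEEE Transactions on Information Theory*, 2014.

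[12] R. M. Neal. Markov chain sampling for non-linear state space models using embedded hidden Markov models. Technical report, University of Toronto, 2003.

[13] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[14] S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

---

# Supplementary Material

## A Auxiliary-Variable Updates

This section collects known tools, with proofs. The first is a standard comparison for hybrid Gibbs samplers; see [9].

**Lemma 1.** *Suppose that, for every $i$ and all values of the other coordinates, the update of $x(i)$ is reversible with respect to $\mu$ and has spectral gap at least $r$. Then the full chain is reversible with respect to $\pi$, and $\bar\gamma\ge r\gamma$.*

*Proof.* The joint law of $(X_0,X_1)$ is an average, over $i$ and the other coordinates, of symmetric laws. Its Dirichlet form is the same average of the local Dirichlet forms. Each local form is at least $r\operatorname{Var}_\mu f$, while that of plain Gibbs sampling equals $\operatorname{Var}_\mu f$. ∎

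Now let $V$ have distribution $\nu$, and let $s$ have a discrete distribution $K_v$ given $V=v$. The *posterior update* draws $s$ and then draws $V'$ from the conditional law of $V$ given $s$. Since $V$ and $V'$ are i.i.d. given $s$, this update is reversible with respect to $\nu$, and, as in [8],

$$\mathcal E(f)=\mathbf E\operatorname{Var}(f(V)\mid s)=\min_g\mathbf E\big[(f(V)-g(s))^2\big].\tag{2}$$

If $\nu$ puts masses $\beta$ and $1-\beta$ on $u$ and $v$, computing the conditional variance gives

$$\mathcal E(f)=J_\beta(K_u,K_v)\operatorname{Var}_\nu f.\tag{3}$$

The next lemma is the variance form of the two-point principle in [7]. We give a proof that also covers continuous $\mathcal X$.

**Lemma 2.** *If $J_\beta(K_u,K_v)\ge c$ for all $u,v,\beta$, then $\mathcal E(f)\ge c\operatorname{Var}_\nu f$ for every $\nu$ and every $f\in L^2(\nu)$.*

*Proof.* We may assume that $f$ has mean zero and that $z=\int f_+\,d\nu=\int f_-\,d\nu$ is positive. Let $g(s)=\mathbf E[f(V)\mid s]$ and

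$$F(v)=\sum_sK_v(s)(f(v)-g(s))^2-cf(v)^2 .$$

We must show $\int F\,d\nu\ge0$. If $f(u)>0>f(v)$, then $f$ has mean zero under the law on $\{u,v\}$ with weights proportional to $|f(v)|$ and $f(u)$. Applying (2) and (3) to that law gives

$$|f(v)|F(u)+f(u)F(v)\ge0 .$$

Integrating over all such pairs against $\nu\otimes\nu$ yields $z\int_{f\ne0}F\,d\nu\ge0$. Finally, $F\ge0$ wherever $f=0$. ∎

If $P$ and $Q$ are products of Poisson laws with rates $(a_j)$ and $(b_j)$, then Cauchy–Schwarz and summation of the Poisson series give

$$J_\beta(P,Q)\ge\Big(\sum_s\sqrt{P(s)Q(s)}\Big)^2=\exp\Big(-\sum_j\big(\sqrt{a_j}-\sqrt{b_j}\big)^2\Big).\tag{4}$$

## B The Convergence Rate of Poisson-Gibbs

### B.1 Proof of Theorem 1

We first prove the bound, then show that it is sharp, and finally compute the limit.

**The bound.** Let $K_v$ be the law of $s$ in Algorithm 1 when $x(i)=v$. The factor $e^{-U_v}$ in $K_v(s)$ cancels the factor $e^{U_v}$ in $\mu(v)$. Algorithm 1 is therefore the posterior update for $\mu$, and it is reversible.

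Fix $u,v$. Put $d_\phi=\phi(u)-\phi(v)$ and $\theta=\sum_\phi(d_\phi)_+/L$. Since $|d_\phi|\le M_\phi$, we have $\theta\in[0,1]$ and $\sum_\phi(d_\phi)_-\le(1-\theta)L$. Transform a pair of counts $(N_1,N_2)$ into a vector indexed by $A[i]$ as follows:

- Assign each of $N_1$ points independently to $\phi$ with probability $(d_\phi)_+/(\theta L)$.
- Assign each of $N_2$ points independently to $\phi$ with probability $(d_\phi)_-/((1-\theta)L)$, and discard it with the remaining probability.
- Add to each coordinate an independent Poisson variable with rate $\frac\lambda L(M_\phi-|d_\phi|)+\min(\phi(u),\phi(v))$.

When a denominator vanishes, the corresponding count is zero under both $P_\theta$ and $Q_\theta$. By Poisson splitting, the output has independent Poisson coordinates. Their rates are $\lambda M_\phi/L+\phi(u)$ under $P_\theta$, and $\lambda M_\phi/L+\phi(v)$ under $Q_\theta$. So one random map sends $P_\theta$ to $K_u$ and $Q_\theta$ to $K_v$.

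Applying a random map to an observation cannot reduce the minimum mean squared error in (2). By (3),

$$J_\beta(K_u,K_v)\ge J_\beta(P_\theta,Q_\theta)\ge\kappa(\lambda,L).$$

Lemma 2 now shows that, for **every** distribution $\nu$ of $V$,

$$\mathbf E\operatorname{Var}(f(V)\mid s)\ge\kappa(\lambda,L)\operatorname{Var}_\nu f.\tag{5}$$

Lemma 1 gives $\bar\gamma\ge\kappa\gamma$. By (4), $\kappa\ge\exp(-(\sqrt{\lambda+L}-\sqrt\lambda)^2)$, and

$$(\sqrt{\lambda+L}-\sqrt\lambda)^2=\frac{L^2}{2\lambda+L+2\sqrt{\lambda(\lambda+L)}}\le\frac{L^2}{4\lambda+L}.$$

**Sharpness.** Fix $\theta$, and split a finite set $\mathcal X$ into nonempty parts $B$ and $B'$. Give each variable the unary factors $\theta L\mathbf 1_B$ and $(1-\theta)L\mathbf 1_{B'}$, with bounds $\theta L$ and $(1-\theta)L$, omitting a factor if it vanishes. The variables are independent, so $\gamma=1/n$.

The counts have law $P_\theta$ on $B$ and $Q_\theta$ on $B'$. By (3), the test function $\mathbf 1_B(x(1))$ gives $\bar\gamma\le J_\beta(P_\theta,Q_\theta)/n$, where

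$$\beta=\frac{|B|e^{\theta L}}{|B|e^{\theta L}+|B'|e^{(1-\theta)L}} .$$

These values of $\beta$ are dense in $(0,1)$ as the two sizes vary, and $J_\beta$ is continuous on $(0,1)$. Hence the infimum of $\bar\gamma/\gamma$ is $\kappa$.

**The limit.** Exchanging the two counts shows that $J_\beta(P_\theta,Q_\theta)=J_{1-\beta}(P_{1-\theta},Q_{1-\theta})$. We may therefore restrict to $\beta\ge1/2$. With $a=\log(1+L/\lambda)$, the log-likelihood ratio of $P_\theta$ to $Q_\theta$ is $\Lambda=a(N_1-N_2)-(2\theta-1)L$, and

$$J_\beta(P_\theta,Q_\theta)=\mathbf E_{Q_\theta}\Big[\frac1{\beta+(1-\beta)e^{-\Lambda}}\Big].$$

Under $Q_\theta$, uniformly in $\theta$,

$$\mathbf E\Lambda=\theta(\lambda a-L)+(1-\theta)(L-(\lambda+L)a)\to-2\sigma,$$
$$\operatorname{Var}\Lambda=a^2(\lambda+(1-\theta)L)\to4\sigma .$$

The cumulant of each order $j\ge3$ is $O(a^j(\lambda+L))$, which tends to zero. So $\Lambda$ converges in distribution to $\mathcal N(-2\sigma,4\sigma)$ along any sequence of choices of $\theta$.

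For $\beta\ge1/2$ the integrands above are uniformly bounded and uniformly Lipschitz in $\Lambda$. Hence $J_\beta(P_\theta,Q_\theta)$ converges, uniformly in $\theta$ and $\beta\ge1/2$, to

$$I(\beta)=\int\frac{pq}{\beta p+(1-\beta)q},$$

where $p$ and $q$ are the densities of $\mathcal N(\pm\sqrt\sigma,1)$. The function $I$ is convex and symmetric about $1/2$. Its minimum is therefore $I(1/2)=e^{-\sigma/2}\,\mathbf E[\operatorname{sech}(\sqrt\sigma G)]$. ∎

## C Screened Poisson-Gibbs

Throughout this section, $D_0(r)$ is large enough that $\ell\ge e^3$, $\rho<1$, $t>0$, $t^2\ge\log\frac1{1-\rho}$, $e^{-t^2/8}\le\eta$ and $\ell^4e^{-2\ell}\le1/\ell$. Write

$$Z=\sum_ve^{U_v},\qquad m_0=\frac{L^2}{2t^2}\log\frac1{1-\rho}+\frac{2L}t+1 .$$

### C.1 The Threshold and the Tests

**Lemma 3.** *The threshold and the tests satisfy the following.*

1. *$\mathbf Ee^\tau\le e^{1/8}\ell^7Z/D$.*
2. *The expected number of values with $U_v>\tau$ is at most $2D\ell^{-6}$.*
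3. *Given $\tau$, a test of a value with $U_v\ge\tau+t$ passes with probability at least $\rho$.*
4. *Given $\tau$, a test of a value with $U_v\le\tau$ uses at most $m_0$ probes in expectation, and passes with probability at most $\eta$.*

*Proof.* For part 1, Hoeffding's lemma shows that the average $\bar Y$ of $k$ probes of $v$ satisfies $\mathbf Ee^{\bar Y}\le e^{U_v+1/8}$. Bound the maximum over the $\ell^6$ pilots by their sum, and average over the pilot values.

For part 2, take a uniform $v$ independent of the pilots. Its energy exceeds all the pilot energies with probability at most $\ell^{-6}$. By Hoeffding's inequality, the pilot of highest energy is underestimated by more than $\log\ell$ with probability at most $e^{-2\log^2\ell}\le\ell^{-6}$. If neither event occurs, then $U_v\le\tau$, since also $U_v\le L$.

For part 3, let $S_m=\sum_{j\le m}(\tau+t/2-Y_j)$ and $\zeta=4t/L^2$. Hoeffding's lemma gives

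$$\mathbf Ee^{\zeta(\tau+t/2-Y_1)}\le\exp(-\zeta t/2+\zeta^2L^2/8)=1 .$$

Thus $e^{\zeta S_m}$ is a nonnegative supermartingale. By its maximal inequality, the test fails with probability at most $e^{-\zeta b}=1-\rho$.

For part 4, the increments have mean at least $t/2$ and are at most $L+t/2$. If $N\le k$ is the number of probes, Wald's identity gives

$$\tfrac t2\,\mathbf EN\le\mathbf ES_N\le b+L+\tfrac t2,$$

which is $\mathbf EN\le m_0$. Passing requires $S_k<b\le kt/4$, whereas $\mathbf ES_k\ge kt/2$. By Hoeffding's inequality, this has probability at most $\exp(-kt^2/(8L^2))\le\eta$. ∎

### C.2 Proof of Theorem 2

We first write the update as a mixture of posterior updates. We then bound its spectral gap and its cost.

**Reversibility.** For the analysis, run all $R$ tests on every value. This does not change the law of the output, and it defines $q_v$ for all $v$. The law of $(\tau,q)$ does not depend on the current value $V=x(i)$.

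Condition on $(\tau,q)$. Tests of different values remain independent. By exchangeability, the first test of $v$ passed with conditional probability $c_v$. So each $v\ne V$ belongs to $W$ independently with probability $q_v$, and

$$\mathbf P(W\mid V=v,\tau,q)=\frac{\mathbf 1[v\in W]}{q_v}\prod_{u\in W}q_u\prod_{u\notin W}(1-q_u).$$

If $V\sim\mu$, its conditional law given $(\tau,q,W)$ is therefore

$$\mu_W(v)\propto\mathbf 1[v\in W]\,\mu(v)/q_v .$$

The counts $s$ have law $K_V$ given everything drawn before them. Step 4 thus samples from the posterior of $V$ given $(\tau,q,W,s)$. For each $(\tau,q)$ this is a posterior update, so the mixture over $(\tau,q)$ is reversible with respect to $\mu$.

**The spectral gap.** Applying (5) with $\nu=\mu_W$ and $\lambda=\ell L^2$ gives

$$\mathcal E(f)\ge\Big(1-\frac1{4\ell}\Big)\mathbf E\operatorname{Var}_{\mu_W}f.\tag{6}$$

The expectation on the right is the Dirichlet form of the update that draws directly from $\mu_W$. To move from $u$ to $v\ne u$, that update must include $v$ in $W$, which has probability $q_v$. It must then select $v$, whose weight is $\mu(v)/q_v$. The two occurrences of $q_v$ cancel, so

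$$\mathbf E\operatorname{Var}_{\mu_W}f=\frac12\sum_{u\ne v}\mu(u)\mu(v)(f(u)-f(v))^2\,\mathbf E\frac1{H_{uv}},\tag{7}$$

where

$$H_{uv}=\frac{\mu(u)}{q_u}+\frac{\mu(v)}{q_v}+\sum_{y\ne u,v}I_y\frac{\mu(y)}{q_y}$$

and, given $(\tau,q)$, the $I_y$ are independent Bernoulli variables with means $q_y$.

We bound $\mathbf EH_{uv}$. On the event $U_v<\tau+t$ we have $\mu(v)/q_v\le\ell^4e^{\tau+t}/Z$. Since $e^t=D\ell^{-12}$, part 1 of Lemma 3 shows that this event contributes at most $e^{1/8}/\ell\le3/(2\ell)$ to $\mathbf E[\mu(v)/q_v]$.

On the event $U_v\ge\tau+t$, part 3 and Hoeffding's inequality give $\mathbf P(c_v<\rho-1/\ell\mid\tau)\le e^{-2\ell}$. Since $q_v\ge\max(c_v,\eta)$,

$$\mathbf E[1/q_v\mid\tau]\le\frac1{\rho-1/\ell}+\ell^4e^{-2\ell}\le\Gamma,\qquad\Gamma:=\frac1{\rho-1/\ell}+\frac1\ell .$$

Hence $\mathbf E[\mu(v)/q_v]\le\Gamma\mu(v)+3/(2\ell)$ for every $v$. The sum over $y$ in $H_{uv}$ has mean $1-\mu(u)-\mu(v)$, and $\Gamma\ge1$, so

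$$\mathbf EH_{uv}\le\frac1{\rho-1/\ell}+\frac4\ell .$$

Jensen's inequality now gives $\mathbf E[1/H_{uv}]\ge\rho-5/\ell$. Here we used $(1/y+c)^{-1}\ge y-c$ for $0<y\le1$ and $c\ge0$. By (6) and (7), the local spectral gap is at least

$$\Big(1-\frac1{4\ell}\Big)\Big(\rho-\frac5\ell\Big)\ge r,$$

and Lemma 1 applies.

**The cost.** Fix any current state. The pilots use $\ell^6k$ evaluations. In expectation, drawing $s$ uses $\lambda+L$ evaluations, and computing the weight of one candidate uses at most $\lambda+L$.

Any single value costs at most $Rk+\lambda+L=O(\ell^3L^2)$ in expectation. We use this bound for the current value and for the values with $U_v>\tau$. By part 2 of Lemma 3, there are at most $1+2D\ell^{-6}$ of these on average.

By part 4, every other value costs at most $m_0$ for its first test and enters $W$ with probability at most $2\eta$. Its later tests use fresh probes, so its total expected cost is at most $m_0+2\eta(Rm_0+\lambda+L)$.

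Since $\ell^9=O(D)$, the sum of these contributions is at most

$$(1+2/\ell)\,Dm_0+O(DL^2/\ell^3).$$

Substituting $t=\log D-12\log\ell$ and $\rho=r+6/\ell$ into $m_0$, and using $L\ge\log D$, gives the stated bound. ∎

## D Optimality on Discrete State Spaces

### D.1 A General Lower Bound

Our hard instances have one variable, so $\gamma=1$. Consider a sampler with ratio $r$ and a set $B$ with $0<\pi(B)<1$. Let $e(B)=\mathbf P(X_1\in B\mid X_0\notin B)$ for $X_0\sim\pi$. Stationarity makes the flows into and out of $B$ equal, so $\mathcal E(\mathbf 1_B)=(1-\pi(B))e(B)\le\pi(B)$. Together with the gap bound, this gives

$$r\,\pi(B)\le e(B)\le\frac{\pi(B)}{1-\pi(B)}.\tag{8}$$

Let $B_0,\dots,B_K$ be disjoint subsets of $\mathcal X$, and let $g_j:\mathcal X\to[0,1]$ vanish outside $B_j$. For $\Delta\ge1$ and signs $\xi_{mj}\in\{-1,1\}$, consider the factors

$$\phi_m=\frac L{2\Delta}\Big(1+g_0+\sum_{j=1}^K\xi_{mj}g_j\Big),\qquad M_{\phi_m}=\frac L\Delta,\qquad 1\le m\le\Delta.\tag{9}$$

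Write $\operatorname{kl}(a\|p)$ for the relative entropy between Bernoulli laws with means $a$ and $p$.

**Lemma 4.** *Let $\varepsilon,a,p\in(0,1)$, and define $\pi_0\propto e^{Lg_0/2}$ and $\pi_j\propto e^{L(g_0+\varepsilon g_j)/2}$. Suppose that $\pi_0(B_j)\le a$ and $\pi_j(B_j)\ge p$ for $1\le j\le K$, and that $a/(1-a)<rp$. If a stateless sampler has ratio $r$ and cost $C$ on the graphs (9), over all $\Delta$ and $\xi$, then*

$$C\ge2K(1-a)\,\frac{1-\varepsilon^2}{\varepsilon^2}\,\operatorname{kl}\Big(\frac a{1-a}\,\Big\|\,rp\Big).$$

*Proof.* Under $\mathbf P_0$, draw all signs independently and uniformly. Under $\mathbf P_j$, do the same, except that the signs in column $j$ have mean $\varepsilon$. Let $\Delta\to\infty$ with everything else fixed. By the law of large numbers, for $0\le j\le K$ the target distribution converges to $\pi_j$ in total variation, in $\mathbf P_j$-probability.

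Fix $j\ge1$. Conditioning $\pi_0$ or $\pi_j$ on the complement of $B_j$ gives the same law $\nu_j$. Start the sampler from $X_0\sim\nu_j$, independently of the signs. Applying (8) to each realization of the graph and averaging gives

$$\mathbf P_0(X_1\in B_j)\le\frac a{1-a}+o(1),\qquad\mathbf P_j(X_1\in B_j)\ge rp-o(1).$$

An evaluation reveals at most one sign. Let $N_j$ be the number of distinct signs revealed in column $j$. Given the past, each newly revealed sign still has its original law. By the chain rule, the relative entropy of the run under $\mathbf P_0$ with respect to the run under $\mathbf P_j$ is $\delta\,\mathbf E_{0,\nu_j}N_j$, where

$$\delta=-\tfrac12\log(1-\varepsilon^2)\le\frac{\varepsilon^2}{2(1-\varepsilon^2)} .$$

The second subscript on the expectation denotes the law of $X_0$. Data processing yields

$$\delta\,\mathbf E_{0,\nu_j}N_j\ge\operatorname{kl}\Big(\frac a{1-a}\,\Big\|\,rp\Big)-o(1).$$

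Finally, $\pi_0\ge(1-a)\nu_j$ as measures, so

$$C\ge\sum_{j=1}^K\mathbf E_{0,\pi_0}N_j\ge(1-a)\sum_{j=1}^K\mathbf E_{0,\nu_j}N_j .$$

Combining the last two displays and letting $\Delta\to\infty$ proves the lemma. ∎

### D.2 Proof of Theorem 3

Let $A=(8/r)\log(eD)$ and $T=\log(2A^2D)$. There is a constant $c_r\ge1$ such that $\log D\le T\le c_r\log D$ for all $D\ge2$.

**Lower bound when $L\ge4T$.** Here $D_*=D$. Take $\mathcal X=\{0,\dots,D-1\}$, $K=D-1$ and $B_j=\{j\}$, and set

$$g_0=\frac{2\log(AD)}L\mathbf 1_{\{0\}},\qquad g_j=\mathbf 1_{\{j\}},\qquad\varepsilon=\frac{2T}L\le\frac12 .$$

Under $\pi_0$, the value $0$ has weight $AD$ and the others have weight $1$. Under $\pi_j$, the weight of $j$ becomes $2A^2D$. So we may take $a=1/(AD)\le r/16$ and $p=A/(A+1)\ge8/9$. Lemma 4 gives

$$C^*\ge(D-1)(1-a)(1-\varepsilon^2)\,\frac{L^2}{2T^2}\,\operatorname{kl}\Big(\frac a{1-a}\,\Big\|\,rp\Big).$$

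The relative entropy is at least $\operatorname{kl}(r/15\,\|\,8r/9)>0$, so $C^*=\Omega_r(DL^2/\log^2D)$.

If $D\to\infty$ and $L/\log D\to\infty$, then eventually $L\ge4T$. Moreover $a\to0$, $\varepsilon\to0$, $p\to1$ and $T/\log D\to1$, and the relative entropy tends to $\log\frac1{1-r}$. Together with Theorem 2, this proves the first assertion.

**Lower bound when $L<4T$.** Now $1\le L/\log D_*\le4c_r$, so it suffices to prove $C^*=\Omega_r(D_*)$. Choosing $L_0(r)$ large makes $D_*$ as large as we need.

Split $\mathcal X$ into $K=\lfloor D_*\rfloor$ sets $B_j$, each of size between $D/(2K)$ and $2D/K$. Use a single factor with bound $L$, equal either to zero or to $L\mathbf 1_{B_j}$. In the first case $B_j$ has probability at most $a=2/K$. In the second it has probability at least $1/3$, because $e^L\ge K$.

Start both runs at the same uniform point outside $B_j$, with the same random choices. They agree unless the sampler evaluates the factor in $B_j$. Let $n_j$ be the expected number of evaluations in $B_j$ for the zero factor, from a uniform start on all of $\mathcal X$. Then (8) implies

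$$\frac r3\le\frac{a+n_j}{1-a}.$$

Summing over $j$ gives $C^*\ge r(K-2)/3-2=\Omega_r(D_*)$.

**Upper bound.** Suppose $L\ge\log D$. For $D\ge D_0(r)$, use Theorem 2. For smaller $D$, use Theorem 1 with $\lambda=L^2/(4\log(1/r))$, which costs $O_r(L^2)$.

If $L<\log D$, the claimed bound is $O(e^L)$. We use the basic exponential Bernoulli race of [6], with early rejection. Propose a uniform $v$ and run a Poisson process of rate $L$ on $[0,1]$. At each arrival, take a probe $Y$ of $v$ and reject at once with probability $1-Y/L$. Accept $v$ if no rejection occurs, and otherwise propose again.

Rejections arrive at rate $y=L-U_v\in[0,L]$. The proposal is accepted with probability $e^{-y}$, so the output has law $\mu$. The expected number of probes spent on this proposal is

$$L\int_0^1e^{-yz}\,dz=e^{-y}L\int_0^1e^{yz}\,dz\le e^{-y}(e^L-1).$$

Averaging over $v$ and dividing by the overall acceptance probability bounds the cost by $e^L$. ∎

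## E Multilevel Poisson-Gibbs

### E.1 Proof of Theorem 4

We show that Algorithm 3 is a posterior update, and then apply (4) across the scales.

**Reversibility.** The points $[v]_j$ and $[v]_{j+1}$ lie in one interval of length $2^{-j}$, so $0\le\phi_j\le2^{1-\alpha j}M_\phi$. By telescoping, $\sum_{\phi,j}\phi_j(v)$ differs from $U_{[v]_h}$ by a constant. The posterior of $V\sim\mu$ given the counts is therefore proportional to

$$w(v)\exp(U_v-U_{[v]_h}).$$

In step 4, $|Y|\le L2^{-\alpha h}\le1$ and $\mathbf EY=U_v-U_{[v]_h}$. By the Poisson generating function, as in Bernoulli exponentiation [6], the proposal $v$ is accepted with probability

$$\exp\Big(2\Big(\frac{1+\mathbf EY}2-1\Big)\Big)=\exp(U_v-U_{[v]_h}-1)\ge e^{-2}.$$

Steps 3–5 thus sample the posterior exactly, using at most $e^2$ proposals on average. Hence the update is reversible.

**The spectral gap.** For any two current values, the rates of $s_{\phi,j}$ are at least $\lambda_jM_\phi/L$ and differ by at most $2^{1-\alpha j}M_\phi$. Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/(4\min(a,b))$, the sum in the exponent of (4) is at most

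$$\sum_{j<h}\sum_\phi\frac{4^{-\alpha j}LM_\phi}{\lambda_j}=\frac{L^2}\lambda\sum_{j<h}2^{-(\alpha-1/2)j}\le\frac{c_\alpha L^2}\lambda .$$

Lemmas 2 and 1 give the stated bound.

**The cost.** By thinning, the counts at level $j$ can be drawn in expected time $O(1+\lambda_j+2^{-\alpha j}L)$. The same expression bounds the expected number of nonzero counts. Their contribution to $w$ is constant on each of $2^{j+1}$ cells, and the levels can be multiplied together in one pass down the dyadic tree. Each proposal takes $O(2^h)$ time and $O(1)$ evaluations in expectation. The total is

$$O\Big(2^h+\sum_{j<h}2^j\big(1+\lambda_j+2^{-\alpha j}L\big)\Big)=O\big(2^h+c_\alpha\lambda+2^{h/2}L\big),$$

where we used $1-\alpha<1/2$. Since $2^h\le2L^{1/\alpha}\le2L^2$, this is $O(c_\alpha\lambda+L^2)$. ∎

### E.2 Proof of Theorem 5

We apply Lemma 4 with $B_0=\emptyset$ and $g_0=0$. Split $[0,1)$ into $K\ge8/r$ equal intervals $B_j$, and let $g_j(v)=\operatorname{dist}(v,\mathbb R\setminus B_j)^\alpha$.

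Consider any signed sum of the $g_j$ at two points $u,v$. If they lie in the same interval, its values differ by at most $|u-v|^\alpha$. If they lie in different intervals, each of its two values has magnitude at most $|u-v|^\alpha$. The sum therefore has Hölder constant at most $2$, so the graphs (9) are $\alpha$-Hölder.

Set $\varepsilon=2(4K)^\alpha\log(2K)/L$. On the middle half of $B_j$ we have $L\varepsilon g_j/2\ge\log(2K)$. So $B_j$ has unnormalized mass at least $1$ under $\pi_j$, while its complement has mass at most $1$. We may take $p=1/2$ and $a=1/K$, and then $a/(1-a)\le r/7$. Whenever $\varepsilon\le1/2$, Lemma 4 gives

$$C=\Omega_r(K/\varepsilon^2).$$

For large $L$, the choice $K=\lceil8/r\rceil$ gives $C=\Omega_r(L^2)$. The choice $K=\lfloor c(L/\log L)^{1/\alpha}\rfloor$, with $c=c(\alpha)>0$ small enough, also has $\varepsilon\le1/2$ and gives $C=\Omega_{r,\alpha}((L/\log L)^{1/\alpha})$. The larger of these two bounds is at least half their sum. ∎
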